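# Sharp Approximation Thresholds for Length-Bounded Paths Interdiction in Continuous Domain on Directed Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Length-bounded Paths Interdiction in Continuous Domain (`cLPI`), the weight of a node grows with the impact placed on it. The goal is to push given pairs of nodes to distance $T$ with minimum total impact. Nguyen and Thai reach distance $(1-\varepsilon)T$ within a factor of about $\ln(|\mathcal F|/\varepsilon)$ of the optimum, where $\mathcal F$ is the set of initially short paths.

Assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$, we determine the best ratio in terms of $|\mathcal F|$ on directed networks, including the leading constant, for every fixed $\varepsilon\in[0,1)$. For arbitrary monotone weight functions it is $\ln|\mathcal F|$. For polynomials with non-negative coefficients and degree at most $q\ge2$ it is $c_q(1-\varepsilon)^{1/q}(\ln|\mathcal F|)^{1-1/q}$, where $c_q$ is explicit and $c_2\approx3.134$. We also give the threshold for every fixed superadditive function shared by all nodes. All lower bounds come from one family of acyclic networks with polynomially many short paths.

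## I. Introduction

The effort needed to make a network too slow is a natural measure of its resilience. Computing this effort is NP-hard, so an assessment relies on an approximation algorithm. It is then important to know how much of that algorithm's error is unavoidable.

Nguyen and Thai [1] model the assessment as the `cLPI` problem. An impact $x_v\ge0$ gives node $v$ the weight $f_v(x_v)$, and every path joining a target pair must reach weight $T$. Their best guarantee combines Threshold Expansion with Full Set Interdiction [1, Theorems 2 and 5]. It reaches $(1-\varepsilon)T$ at a ratio arbitrarily close to $\ln(|\mathcal F|/\varepsilon)+1$. Their lower bound is NP-hardness of the exact problem. This leaves two questions. Is the logarithm necessary? Does the answer depend on the shape of $f_v$, for instance for the quadratic latency used in their experiments?

A tight lower bound faces two obstacles. First, the constraints are paths, and paths that cross create further paths, which change both the optimum and $|\mathcal F|$. Second, a solution may spread small impacts over many nodes, so ruling out small cuts is not enough.

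**Contributions.** Our lower bounds assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$, and our algorithms are randomized. The first three results concern directed networks and any fixed $\varepsilon\in[0,1)$.

- For arbitrary monotone functions the threshold is $\ln|\mathcal F|$. The leading term of the guarantee in [1] is therefore optimal. Its dependence on $\varepsilon$ can be removed, and so can the slack $\varepsilon$ itself.
- For polynomials with non-negative coefficients and degree at most $q\ge2$, the threshold is $c_q(1-\varepsilon)^{1/q}(\ln|\mathcal F|)^{1-1/q}$. For quadratic latency, the guarantee in [1] can thus be improved to the order of its square root, and no further.
- When all nodes share a fixed superadditive function, the threshold is given by a one-variable formula.
- For $\varepsilon=0$, the first two thresholds also hold on undirected networks.

**Organization.** Section II discusses earlier work. Section III gives the definitions and the main theorem. Section IV constructs the hard networks, and Section V presents matching algorithms. Section VI evaluates the threshold for common weight functions, and Section VII concludes.

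## II. Application and Related Work

### A. Thresholds in network performance assessment

An algorithm with ratio $\rho$ that returns $\mathbf x$ shows that the network withstands every total impact below $\|\mathbf x\|/\rho$. Our thresholds give the least uncertainty that an efficient assessment can guarantee in terms of $|\mathcal F|$. The latency model matters: for fixed $T$, the uncertainty is logarithmic for step functions, the square root of a logarithm for quadratic functions, and constant for a queueing delay.

### B. Existing results

*Cuts.* `cLPI` extends Length-Bounded Multicut [3] and QoS Degradation [2]. For fixed $T$, these are hard to approximate within about $T/6$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$ [3]. For a single pair, Baier et al. [4] prove hardness $1.1377$. Lee [5] excludes every constant factor under the Unique Games Conjecture, even for bicriteria algorithms.

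The closest lower bound is due to Chuzhoy and Khanna [6]. They show that Directed Multicut on $n$ nodes is hard to approximate within $2^{\Omega(\log^{1-\gamma}n)}$ for every $\gamma>0$, unless $\mathrm{NP}\subseteq\mathrm{ZPP}$. Bodwin and Samborska [7] recently gave an $n^{1/3+o(1)}$-approximation. The bound of [6] applies to `cLPI` with all-or-nothing weights, and we do not improve it as a function of $n$. It does not determine the dependence on $|\mathcal F|$ or on the weight function. We know of no earlier tight bound of that kind.

*Covering.* Set Cover with $m$ elements has threshold $\ln m$ [8], [9], and near-tight bounds are known for covering integer programs [11], [12]. The constraints in those lower bounds need not be the paths of a graph. Barman, Fawzi and Fermé [13] obtain function-dependent thresholds from the Poisson distribution for a different problem, maximizing concave coverage.

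*Borrowed ideas.* Partitioning the labels of a projection game at random follows Lund and Yannakakis [14] and Feige [8]. We keep pairs apart with increment vectors and let paths skip ahead, following the approach of Chuzhoy and Khanna [6]. Lemma 3 uses Cramér's change of measure. The new part is a reduction that loses no constant factor against $\ln|\mathcal F|$ and is sound against all real-valued weights at once. The algorithms combine known tools: randomized rounding [15], knapsack-cover inequalities [16], [17], and restricted shortest paths [18].

## III. Preliminaries

### A. Problem Formulation

An instance consists of a graph $G=(V,E)$ with $n$ nodes, a set $S$ of pairs, a number $T>0$, and non-decreasing functions $f_v:\mathbb R_{\ge0}\to\mathbb R_{\ge0}$. The graph is directed unless stated otherwise.

For $\mathbf x\in\mathbb R_{\ge0}^V$, let $\|\mathbf x\|=\sum_vx_v$ and $d_{\mathbf x}(p)=\sum_{v\in p}f_v(x_v)$, endpoints included. Let $\mathcal F$ be the set of simple paths $p$ that join a pair in $S$ and have $d_{\mathbf 0}(p)<T$.

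**Definition 1 (`cLPI`).** A vector $\mathbf x$ is *$\varepsilon$-feasible* if $d_{\mathbf x}(p)\ge(1-\varepsilon)T$ for all $p\in\mathcal F$. The minimum norm of a $0$-feasible vector is $\mathrm{OPT}$. An algorithm has *ratio* $\rho$ if, with probability at least $2/3$, it returns an $\varepsilon$-feasible vector of norm at most $\rho\cdot\mathrm{OPT}$.

We assume that each $f_v$ maps rationals to rationals in polynomial time. We also assume that $\mathrm{OPT}$ is attained and lies between $2^{-\mathrm{poly}}$ and $2^{\mathrm{poly}}$, for a fixed polynomial in the input size.

Write $[m]=\{1,\dots,m\}$ and $a_+=\max(a,0)$. A *fractional multicut* is a vector $\mathbf z\ge0$ with $\sum_{v\in p}z_v\ge1$ for every path $p$ joining a pair in $S$.

For $r,k,z>0$ define

$$
\Lambda(r,k)=\min_{\theta>0}\frac{k+r\theta}{1-e^{-\theta}},\qquad
\psi_k(z)=\frac1{\Lambda(1/z,k)}=\max_{\theta>0}\frac{1-e^{-\theta z}}{k+\theta},
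$$

and put $\psi_k(0)=0$.

**Lemma 1.**

1. $\Lambda(r,k)=\alpha r$, where $\alpha>1$ solves $\alpha-1-\ln\alpha=k/r$.
2. $\Lambda$ is non-decreasing in both arguments, $\Lambda(ar,ak)=a\Lambda(r,k)$ for $a>0$, and $\max(r,k)\le\Lambda(r,k)\le(\sqrt r+\sqrt k)^2$.
3. $\psi_k$ is non-decreasing and subadditive. Moreover, $\psi_k(az)=a\psi_{ak}(z)$, $\psi_k(z)\ge\frac14\min(z,1/k)$, and $\psi_k\ge(k'/k)\psi_{k'}$ for $k'\le k$.
4. If $Z$ is a sum of independent $[0,1]$-valued variables and $\mathbb EZ\ge\Lambda(r,k)$, then $\Pr[Z\le r]\le e^{-k}$.

*Proof.* The minimizer satisfies $r(e^\theta-1-\theta)=k$ and gives the value $re^\theta$. This proves (1).

In (2), monotonicity and homogeneity are immediate. The two bounds follow from $\theta/(1+\theta)\le1-e^{-\theta}\le\min(1,\theta)$, with $\theta=\sqrt{k/r}$ for the upper one.

A supremum of non-decreasing subadditive functions has both properties, and the rest of (3) follows from (2).

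Part (4) is the Chernoff bound $\Pr[Z\le r]\le\exp(r\theta-(1-e^{-\theta})\mathbb EZ)$ at the minimizer. ∎

### B. General model of our results

**Properties of the thresholds.** Suppose that $f(0)=0$ and that $\tau=\min\{x:f(x)\ge T\}$ exists. We call such a non-decreasing function *superadditive* if $f(x+x')\ge\min\{T,f(x)+f(x')\}$ for all $x,x'$. Examples are $\lfloor x\rfloor$ and every non-zero convex weight function with $f(0)=0$. Define

$$
\rho_f(k)=\inf_{0<x\le\tau,\ f(x)>0}\ \frac x\tau\,\Lambda\!\left(\frac{(1-\varepsilon)T}{f(x)},\,k\right).\tag{1}
$$

By Lemma 1, $\rho_f(k)$ is non-decreasing and $\rho_f(k)/k$ is non-increasing.

**Lemma 2.** *For $f(x)=x^q$ with $q>1$ and all sufficiently large $k$,*

$$
\rho_f(k)=c_q(1-\varepsilon)^{1/q}k^{1-1/q},\qquad\text{where}\quad c_q=\min_{\alpha>1}\frac{\alpha}{(\alpha-1-\ln\alpha)^{1-1/q}}.
$$

*Proof.* Substituting $r=(1-\varepsilon)T/x^q$ gives

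$$
\rho_f(k)=\inf_{r\ge1-\varepsilon}\left(\frac{1-\varepsilon}{r}\right)^{1/q}\Lambda(r,k).\tag{2}
$$

Write $r=k/(\alpha-1-\ln\alpha)$ and apply Lemma 1(1). The expression defining $c_q$ tends to infinity at both ends of $(1,\infty)$, so it has a minimizer. For large $k$, that minimizer satisfies $r\ge1-\varepsilon$. ∎

**Definition 2.** A class of instances has *threshold* $\rho$ if both of the following hold for every fixed $\eta\in(0,1)$.

- Some randomized polynomial-time algorithm has ratio $(1+\eta)\rho(\ln|\mathcal F|)$ whenever $|\mathcal F|$ is sufficiently large.
- No such algorithm has ratio $(1-\eta)\rho(\ln|\mathcal F|)$ for all sufficiently large $|\mathcal F|$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

**Theorem 1.** *Fix $\varepsilon\in[0,1)$. On directed graphs, `cLPI` has the following thresholds.*

| | Weight functions | Threshold $\rho(k)$ |
|---|---|---|
| (a) | arbitrary non-decreasing functions | $k$ |
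| (b) | polynomials with non-negative coefficients and degree at most a fixed $q\ge2$ | $c_q(1-\varepsilon)^{1/q}k^{1-1/q}$ |
| (c) | one fixed superadditive $f$ at all nodes, with $T$ fixed | $\rho_f(k)$ |

*The lower bounds hold even when the graph is acyclic, all nodes have the same function, and $|\mathcal F|\le n^{O_\eta(1)}$.*

**General framework.** The lower bound has three steps.

1. From a projection game we sample a one-pair network, called a *pattern*. If the game has small value, any cheap assignment of lengths that is fixed in advance leaves a short path with constant probability.
2. We overlay many independent patterns on shared nodes without creating new paths for any pair. A union bound then handles all assignments.
3. Cost in the first two steps is measured by $\psi_k$, which does not involve $f$. Formula (1) converts it into impact.

## IV. Hard Networks

A *projection game* has vertex sets $U,W$, an alphabet $\Sigma$, and a multiset of edges $e=(u,w,\pi)$. Here $u\in U$, $w\in W$, and $\pi$ is a partial map from $\Sigma$ to $\Sigma$. A labeling $\phi$ satisfies $e$ if $\pi(\phi(u))=\phi(w)$. The *value* is the largest probability, over labelings, that a random edge is satisfied. We use the following result of Dinur and Steurer, which builds on [10].

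**Fact** [9, Corollary 1.4]. *For every constant $c'>0$, given a projection game of size $N$ with alphabet size at most $N$, it is NP-hard to distinguish value $1$ from value at most $(\log N)^{-c'}$.*

Pad the alphabet so that $|\Sigma|=N$. Replace each $u\in U$ by $\deg(u)$ copies, and let a random edge use a uniformly random copy of its endpoint. A labeling of the copies is a randomized labeling of the original game, so the value is unchanged. Now $|U|\le N$, and the endpoint $u$ of a random edge is uniform in $U$.

Fix constants $\eta\in(0,1)$ and $c\ge1$. Put $\delta=\eta/8$, $A=\lceil114/\eta\rceil$, and

$$
L=\lceil\ln^cN\rceil,\quad g=\lceil L/\ln L\rceil,\quad\beta=A\ln L,\quad R=L^{A+3},\quad k_0=g\beta.
$$

Since $R$ is polylogarithmic in $N$, it is NP-hard to distinguish *YES games*, of value $1$, from *NO games*, of value at most $R^{-5}$. Throughout this section $N$ is sufficiently large, and $\psi$ means $\psi_{k_0}$.

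### A. Random Patterns

Call the elements of $P=[R]\times U\times\Sigma$ *positions*. A pattern is sampled as follows.

1. Let $w$ be the $W$-endpoint of a random edge, and choose $h:\Sigma\to[g]$ uniformly.
2. Independently for each $j\in[R]$, choose a random edge $e_j=(u_j,w,\pi_j)$ conditioned on $w$, and a uniform *color* $i_j\in[g]$.
3. Let *segment* $j$ be $Q_j=\{(j,u_j,a):\pi_j(a)\text{ is defined and }h(\pi_j(a))=i_j\}$.

A *chain* is a sequence $j_1<\dots<j_g$ of segments with colors $1,\dots,g$, in this order. A pattern has at most $R^g$ chains. Given $\zeta:P\to\mathbb R_{\ge0}$, the *length* of a segment or chain is the sum of $\zeta$ over its positions.

The next lemma is a converse to the Chernoff bound. It is the source of the sharp constants.

**Lemma 3.** *Let $X=\sum_ba_bI_b$ be a finite sum, where $a_b\ge0$ and the $I_b$ are independent Bernoulli variables with mean $1/g$. If $\frac1g\sum_b\psi_\beta(a_b)\le1-\delta$, then $\mathbb E(1-X)_+\ge e^{-\beta}$.*

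*Proof.* Couple each $I_b$ with a Poisson variable $Y_b\ge I_b$ of mean $\nu=-\ln(1-1/g)\le1/(g-1)$, independently over $b$. Put $Y=\sum_ba_bY_b\ge X$ and $\kappa=1-\delta/2$. Since $g\ge2/\delta$, we have $\nu\sum_b\psi_\beta(a_b)\le\kappa$. By the definition of $\psi_\beta$, every $\theta\ge0$ satisfies

$$
\Phi(\theta):=-\ln\mathbb Ee^{-\theta Y}=\nu\sum_b(1-e^{-\theta a_b})\le\kappa(\beta+\theta).
$$

The derivative $\Phi'$ is continuous and tends to $0$. Fix the least $\theta\ge0$ with $\Phi'(\theta)\le\kappa$. Then $\theta\Phi'(\theta)=\kappa\theta$, so

$$
D:=\Phi(\theta)-\theta\Phi'(\theta)\le\kappa\beta.
$$

Let $\widetilde\Pr$ be the measure with density $e^{-\theta Y+\Phi(\theta)}$. Under it, the $Y_b$ are independent Poisson variables with means $\nu e^{-\theta a_b}$. Thus $Y$ has mean $\Phi'(\theta)\le\kappa$. Since $t^2e^{-t}\le2(1-e^{-t}-te^{-t})$ for $t\ge0$, the variance of $\theta Y$ is

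$$
\nu\sum_b(\theta a_b)^2e^{-\theta a_b}\le2D\le2\beta.
$$

The inequalities of Markov and Chebyshev give

$$
\widetilde\Pr[Y<1-\delta/4]\ge\delta/4,\qquad
\widetilde\Pr\big[\theta Y<\theta\Phi'(\theta)-4\sqrt{\beta/\delta}\,\big]\le\delta/8.
$$

So, with $\widetilde\Pr$-probability at least $\delta/8$, we have both $1-Y\ge\delta/4$ and $\theta Y-\Phi(\theta)\ge-D-4\sqrt{\beta/\delta}$. Changing back to the original measure,

$$
\mathbb E(1-X)_+\ge\mathbb E(1-Y)_+\ge\frac{\delta^2}{32}\,e^{-\kappa\beta-4\sqrt{\beta/\delta}}\ge e^{-\beta},
$$

because $\beta$ is large in terms of $\delta$. ∎

**Lemma 4.** *Consider a NO game and a fixed $\zeta:P\to\mathbb R_{\ge0}$ with $\sum_{\xi\in P}\psi(\zeta(\xi))\le(1-2\delta)R|U|$. With probability at least $\delta/8$, a random pattern has a chain of length less than $1$.*

*Proof.* Call $(j,u)$ *light* if $\sum_a\psi(\zeta(j,u,a))\le1-\delta$. By Markov's inequality, at least a $\delta$ fraction of the pairs $(j,u)$ are light.

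For an edge $e=(u,w,\pi)$, let $\chi_{j,e}$ indicate that $(j,u)$ is light. Define

$$
\zeta_{j,e}(b)=\sum_{a:\pi(a)=b}\zeta(j,u,a),\qquad
\omega_{j,w}(b)=\mathbb E_{e|w}\big[\chi_{j,e}\,\psi(\zeta_{j,e}(b))\big],\qquad
\gamma_{j,w}=\mathbb E_{e|w}\,\chi_{j,e}.
$$

By subadditivity, $\sum_b\psi(\zeta_{j,e}(b))\le1-\delta$ whenever $\chi_{j,e}=1$. In particular, $\sum_b\omega_{j,w}(b)\le1$.

*Step 1: the choice of $w$.* Fix $j$. Label each $u$ with $(j,u)$ light at random, giving it label $a$ with probability at least $\psi(\zeta(j,u,a))$. Label the rest of $U$ arbitrarily, and label each $w$ by a maximizer of $\omega_{j,w}$. By subadditivity, a random edge is satisfied with probability at least $\mathbb E_w\max_b\omega_{j,w}(b)$. This quantity is therefore at most $R^{-5}$.

Sum over $j$ and apply Markov's inequality. With probability at least $1-\delta/4$,

$$
\omega_{j,w}(b)\le\frac4{\delta R^4}\quad\text{for all }j,b.\tag{3}
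$$

Also, $\sum_j\gamma_{j,w}$ is at most $R$ and has mean at least $\delta R$. So, with probability at least $\delta/2$,

$$
\sum_j\gamma_{j,w}\ge\delta R/2.\tag{4}
$$

Both (3) and (4) hold with probability at least $\delta/4$. Fix such a $w$.

*Step 2: the choice of $h$.* For $j\in[R]$ and $i\in[g]$, let

$$
\Gamma_{j,i}(h)=\mathbb E_{e|w}\Big[\chi_{j,e}\Big(1-g\sum_{b:h(b)=i}\zeta_{j,e}(b)\Big)_+\Big].
$$

When $\chi_{j,e}=1$, Lemma 3 applies with $a_b=g\zeta_{j,e}(b)$, because $\frac1g\psi_\beta(gz)=\psi(z)$. Hence $\mathbb E_h\Gamma_{j,i}\ge\gamma_{j,w}e^{-\beta}$.

By Lemma 1(3) and $g\le k_0$, changing the single value $h(b)$ changes $\Gamma_{j,i}$ by at most

$$
\mathbb E_{e|w}\big[\chi_{j,e}\min(1,g\zeta_{j,e}(b))\big]\le4k_0\,\omega_{j,w}(b).
$$

The Efron–Stein inequality bounds the variance by the sum of the squares of these changes. Using (3),

$$
\operatorname{Var}_h\Gamma_{j,i}\le16k_0^2\sum_b\omega_{j,w}(b)^2\le\frac{64k_0^2}{\delta R^4}.
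$$

By Chebyshev's inequality and a union bound,

$$
\Gamma_{j,i}(h)\ge\gamma_{j,w}e^{-\beta}-1/R\quad\text{for all }j,i,\tag{5}
$$

except with probability $64gk_0^2/(\delta R)$. This is at most $1/4$, since $gk_0^2=O(L^3)$ and $R\ge L^4$. Fix an $h$ satisfying (5).

*Step 3: the segments.* Scan $[R]$ from the left, and close an interval as soon as its sum of $\gamma_{j,w}$ reaches $\delta R/(4g)$. Each closed interval has sum at most $\delta R/(4g)+1\le\delta R/(2g)$. By (4), we obtain at least $g$ intervals. Call the first ones $J_1,\dots,J_g$.

Given $w$ and $h$, the segments are independent. Segment $j$ has color $i$ and length less than $1/g$ with probability at least $\Gamma_{j,i}(h)/g$. By (5), $Re^{-\beta}=L^3$ and $g\le L$,

$$
\sum_{j\in J_i}\frac{\Gamma_{j,i}(h)}g\ge\frac1g\Big(\frac{\delta L^3}{4g}-1\Big)\ge\frac{\delta L}4-1.
$$

So every $J_i$ contains a segment of color $i$ and length less than $1/g$, except with probability $ge^{1-\delta L/4}\le1/4$. These segments form a chain of length less than $1$.

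The overall probability is at least $\frac\delta4\cdot\frac34\cdot\frac34\ge\frac\delta8$. ∎

### B. Placing Patterns on Lines

We first turn a pattern into a graph. Its nodes are a source $s$, a sink $t$, a *gate* $o_j$ for each $j\in[R]$, and the positions in $\bigcup_jQ_j$.

Fix the following order, which is the same for all patterns: first $s$; then, for $j=1,\dots,R$, the gate $o_j$ followed by all positions $(j,\cdot,\cdot)$ of $P$; finally $t$. The *layer* of an item is its index in this order. Layers run from $0$ to $H=R(|U|N+1)+1$, and $N\le H\le N^3$.

Represent segment $j$ by a path that starts at $o_j$ and visits $Q_j$ in order. Then add arcs

- from $s$ to $o_j$, if $i_j=1$;
- from the last node of segment $j$ to $o_{j'}$, if $j'>j$ and $i_{j'}=i_j+1$;
- from the last node of segment $j$ to $t$, if $i_j=g$.

Subdivide arcs so that each advances exactly one layer. The $s$–$t$ paths now correspond bijectively to the chains. Every node that is not a position is called *private*.

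Let $\Delta=H^3$ and $B=H\Delta^2+1$. The graph $G$ has a *shared* node $(\xi,y)$ for each $\xi\in P$ and $y\in\mathbb Z_B^2$. A *line* is a pair $\ell=(y,\mu)\in\mathbb Z_B^2\times[\Delta]$, and $\mu$ is its *slope*.

For each line $\ell=(y,\mu)$, sample an independent pattern. Give its nodes in layer $i$ the *location* $y+i(\mu,\mu^2)\in\mathbb Z_B^2$. Identify each of its positions $\xi$ with the shared node given by $\xi$ and its location. Private nodes are not identified with anything. The set $S$ consists of the source–sink pairs $(s_\ell,t_\ell)$ of all lines.

**Lemma 5.** *Every path in $G$ from $s_\ell$ to $t_\ell$ lies in the pattern of $\ell$.*

*Proof.* Let $\ell=(y,\mu)$. The path has $H$ arcs. Let its $i$-th arc come from a line of slope $\mu_i$. Comparing the locations of the endpoints gives

$$
\sum_i\mu_i\equiv H\mu,\qquad\sum_i\mu_i^2\equiv H\mu^2\pmod B.
$$

All four numbers lie in $[0,B)$, so these are equalities. It follows that $\sum_i(\mu_i-\mu)^2=0$. Every arc therefore has slope $\mu$, and the node in layer $i$ has location $y+i(\mu,\mu^2)$. The only line of slope $\mu$ with that location in layer $i$ is $\ell$. ∎

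**Theorem 2.** *Let $\mathcal F$ be the set of all paths in $G$ joining pairs in $S$. Put $K=R|U|B^2$ and $k=(A+57)g\ln L$. The graph $G$ is acyclic and is built in randomized polynomial time, and $k=\Theta(\log^cn)$. With probability $1-o(1)$, the following hold.*

1. *$k\le|\mathcal F|\le e^k$.*
2. *For a YES game, some set of $K$ nodes meets every path in $\mathcal F$.*
3. *For a NO game, every fractional multicut $\mathbf z$ has $\sum_v\psi_k(z_v)\ge(1-\eta)K$.*

*Proof.* The graph is layered, and $N\le n\le N^{O(1)}$. This gives the initial claims.

*Part 1.* We have $|S|=\Delta B^2\le H^{18}\le e^{54L}$. By Lemma 5, $|\mathcal F|\le|S|R^g\le e^k$. Splitting $[R]$ into $g$ intervals shows that a pattern has no chain with probability at most $g(1-1/g)^{\lfloor R/g\rfloor}=o(1)$. So $|\mathcal F|\ge|S|/2\ge k$ with probability $1-o(1)$.

*Part 2.* Let $\phi$ satisfy every edge, and take the $K$ shared nodes $((j,u,\phi(u)),y)$. In any pattern, every chain has a segment $j$ of color $h(\phi(w))$. That segment contains $(j,u_j,\phi(u_j))$. By Lemma 5, every path in $\mathcal F$ is met.

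*Part 3.* A *grid vector* $\zeta$ assigns to each shared node a multiple of $\delta/(2H)$ in $[0,2]$, subject to $\sum_v\psi(\zeta_v)\le(1-3\delta)K$. There are at most $HB^2$ shared nodes, hence at most $e^{H^2B^2}$ grid vectors.

Fix a grid vector. Each line determines one shared node for every position in $P$, regardless of its pattern. So $\zeta$ restricts to a function $\zeta^\ell$ on $P$. Every shared node arises from exactly $\Delta$ lines. The average of $\sum_\xi\psi(\zeta^\ell(\xi))$ over lines is therefore at most $(1-3\delta)R|U|$. By Markov's inequality, at least a $\delta$ fraction of the lines satisfy the hypothesis of Lemma 4.

Call a line *short* if its pattern has a chain of $\zeta^\ell$-length less than $1$. These events are independent, and the expected number of short lines is at least $\delta^2H^3B^2/8$. By the Chernoff bound, there are at least $\delta^2H^3B^2/16$ short lines, except with probability $e^{-\delta^2H^3B^2/64}$. With probability $1-o(1)$, this holds for all grid vectors simultaneously. Assume that it does.

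Suppose a fractional multicut $\mathbf z$ has $\sum_v\psi(z_v)\le(1-4\delta)K$. We may assume $z_v\le1$ for all $v$. On the shared nodes, round $(1+\delta)z_v$ down to a multiple of $\delta/(2H)$. The result is a grid vector, since $\psi((1+\delta)z)\le(1+\delta)\psi(z)$.

Each line that is short for this vector has a path whose shared nodes carry $\mathbf z$-length less than

$$
\frac{1+\delta/2}{1+\delta}\le1-\frac\delta4.
$$

The private nodes of that line therefore carry length at least $\delta/4$. By Lemma 1(3), they contribute at least $\psi(\delta/4)\ge1/(4k_0)$ to $\sum_v\psi(z_v)$. Different lines have disjoint private nodes, so

$$
\sum_v\psi(z_v)\ge\frac{\delta^2H^3B^2}{64k_0}>HB^2\ge K,
$$

a contradiction.

Hence every fractional multicut has $\sum_v\psi(z_v)>(1-\eta/2)K$. Finally, $\psi_k\ge\frac A{A+57}\psi\ge(1-\eta/2)\psi$. ∎

### C. From Lengths to Impacts

*Proof of the lower bounds in Theorem 1.* We start with (c). Apply Theorem 2 with $c=1$ and with $\eta/2$ in place of $\eta$. Give every node the function $f$. Since $f(0)=0$, the set $\mathcal F$ of this instance is the one in Theorem 2.

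If $\mathbf x$ is $\varepsilon$-feasible, then

$$
z_v=\frac{f(\min(x_v,\tau))}{(1-\varepsilon)T}
$$

defines a fractional multicut. Applying (1) to each node gives

$$
\|\mathbf x\|\ge\tau\rho_f(k)\sum_v\psi_k(z_v).\tag{6}
$$

For a YES game, $\mathrm{OPT}\le\tau K$. Suppose an algorithm has ratio $(1-\eta)\rho_f(\ln|\mathcal F|)$, which is at most $(1-\eta)\rho_f(k)$. By (6), its output gives a fractional multicut with $\sum_v\psi_k(z_v)\le(1-\eta)K$.

For a NO game, every fractional multicut has $\sum_v\psi_k(z_v)\ge(1-\eta/2)K$. Feasibility can be checked, and this sum approximated, in polynomial time. So the algorithm distinguishes the two cases with bounded error, and $\mathrm{NP}\subseteq\mathrm{BPP}$.

For (a), take $f(x)=\lfloor x\rfloor$ and $T=1$. Then $\rho_f(k)=\Lambda(1-\varepsilon,k)\ge k$. For (b), take $f(x)=x^q$ and $T=1$, and apply Lemma 2. ∎

**Corollary 1.** *For $\varepsilon=0$, the thresholds in (a) and (b) also hold on undirected graphs. Their lower bounds persist if the algorithm may return a $(1/n)$-feasible vector.*

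*Proof.* The algorithms of Section V apply after replacing each edge by two arcs.

For the lower bounds, forget the directions in $G$. Use the function $1+f(x)$, where $f(x)$ is $\lfloor x\rfloor$ or $x^q$, and set $T=H+2$. A path joining a pair has $H+1$ nodes if it only moves forward, and at least $H+3$ nodes otherwise. So $\mathcal F$ and $\mathrm{OPT}$ are those of the directed instance with function $f$ and $T=1$.

A $(1/n)$-feasible vector is $\varepsilon'$-feasible for that directed instance, with $\varepsilon'=(H+2)/n=o(1)$. Apply the directed lower bound with a sufficiently small constant slack. ∎

**Corollary 2.** *Fix $\varepsilon\in[0,1)$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, directed `cLPI` with $f_v(x)=x^2$ has no randomized polynomial-time algorithm with ratio $\log^{O(1)}n$.*

*Proof.* By Theorem 2, Lemma 2 and (6), the gap between the two cases is $\Omega(\sqrt k)=\Omega(\log^{c/2}n)$. The constant $c$ is arbitrary. ∎

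## V. Matching Algorithms

Let $\delta>0$ now be any small rational constant. For each class in Theorem 1 and each sufficiently large integer $k$, we construct a random vector $\mathbf x$ such that

$$
\mathbb E\|\mathbf x\|\le(1+O(\delta))\rho(k)\,\mathrm{OPT},\qquad
\Pr[d_{\mathbf x}(p)<(1-\varepsilon)T]\le e^{-k}\quad\text{for all }p\in\mathcal F.\tag{7}
$$

This proves the upper bounds. Indeed, take $k=\lceil\ln(4|\mathcal F|/\delta)\rceil$. Then $\mathbf x$ fails to be $\varepsilon$-feasible with probability at most $\delta/4$. By Markov's inequality, $\|\mathbf x\|\le(1+\delta)\mathbb E\|\mathbf x\|$ with probability at least $\delta/2$. So $O(1/\delta)$ trials suffice. For large $|\mathcal F|$, we also have $\rho(k)\le(1+\delta)\rho(\ln|\mathcal F|)$.

The algorithm need not know $|\mathcal F|$. It tries every $k$ up to $O(n\log n)$ and keeps the cheapest $\varepsilon$-feasible vector.

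Below, *randomly rounding* a number means replacing it by its floor or ceiling while preserving the mean. The result is a sum of independent $[0,1]$-valued variables, so Lemma 1(4) applies. Irrational impacts and scaling factors are rounded up, at a further cost of $1+O(\delta)$.

### A. A Shared Superadditive Function

Here $\mathcal F$ contains all simple paths joining pairs in $S$. If $\mathbf x^*$ is optimal, superadditivity gives $f(\sum_{v\in p}x^*_v)\ge T$ on each of them. So $\mathbf x^*/\tau$ is a fractional multicut. Linear programming therefore finds a fractional multicut $\mathbf y$ with $\|\mathbf y\|\le\mathrm{OPT}/\tau$.

Choose $x_0$ that attains (1) within a factor $1+O(\delta)$. Put $r=(1-\varepsilon)T/f(x_0)$ and $\lambda=\Lambda(r,k)$. Independently round each $\lambda y_v$ at random to an integer $m_v$, and set $x_v=m_vx_0$. Then

$$
d_{\mathbf x}(p)\ge\min\Big\{T,\ f(x_0)\sum_{v\in p}m_v\Big\},\qquad\mathbb E\|\mathbf x\|=x_0\lambda\|\mathbf y\|.
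$$

Lemma 1(4) gives (7).

It remains to find $x_0$. Let $\gamma=(1-\varepsilon)\delta^2/(4k)$. Consider any $x<\gamma\tau$ with $f(x)>0$, and put $r=(1-\varepsilon)T/f(x)$ and $j=\lceil\gamma\tau/x\rceil$.

Superadditivity gives $\lceil T/f(x)\rceil x\ge\tau$. Hence $r\ge(1-\varepsilon)\tau/(2x)$, and so $jk\le\delta^2r$. Also $\gamma\tau\le jx<\tau$, so $f(jx)\ge jf(x)$. By Lemma 1(2),

$$
jx\,\Lambda(r/j,k)=x\,\Lambda(r,jk)\le(1+\delta)^2xr\le(1+\delta)^2x\,\Lambda(r,k).
$$

Thus $jx$ is nearly as good as $x$ in (1). It suffices to search a geometric grid of ratio $1+\delta$ in $[\gamma\tau,\tau]$ that contains $\tau$. This proves the upper bound in (c).

### B. Node-Dependent Functions

Choose a set $\mathcal X$ of polynomially many powers of $1+\delta$, such that rounding the positive entries of an optimal vector up to $\mathcal X$ costs at most a factor $1+2\delta$. Introduce variables $y_{v,x}\ge0$ for $v\in V$ and $x\in\mathcal X$, with cost $\sum_{v,x}x\,y_{v,x}$.

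For $\mathbf b\in(\mathcal X\cup\{0\})^V$ and $p\in\mathcal F$ with $D_p:=T-d_{\mathbf b}(p)>0$, consider the knapsack-cover inequality

$$
\sum_{v\in p}\sum_{x\in\mathcal X}y_{v,x}\min\Big\{1,\frac{(f_v(x)-f_v(b_v))_+}{D_p}\Big\}\ge1.\tag{8}
$$

The indicator vector of the rounded optimum satisfies all of these, because its gains over $\mathbf b$ along $p$ sum to at least $D_p$.

**Lemma 6.** *For any polynomial-time rule $\mathbf y\mapsto\mathbf b(\mathbf y)$, one can find in polynomial time a vector $\mathbf y$ of cost at most $(1+O(\delta))\mathrm{OPT}$ that satisfies every inequality (8) with $\mathbf b=\mathbf b(\mathbf y)$.*

*Proof.* Run the ellipsoid method [19] on all inequalities (8), non-negativity, and a cost bound. Let the cost bound increase through powers of $1+\delta$.

At a query $\mathbf y'\ge0$ within the cost bound, put $\mathbf y=(1+\delta)^2\mathbf y'$ and $\mathbf b=\mathbf b(\mathbf y)$. The positive values of $D_p$ are at least $2^{-\mathrm{poly}}$, so a geometric grid of ratio $1+\delta$ and polynomial size covers their range. For each grid value $D$, give node $v$ the price

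$$
\sum_xy'_{v,x}\min\{1,(f_v(x)-f_v(b_v))_+/D\}.
$$

Among the paths joining a pair with $d_{\mathbf b}(p)\le T-D$, if any exist, find one whose price is within a factor $1+\delta$ of the minimum. This is the restricted shortest path problem. It has a fully polynomial approximation scheme that respects the length bound exactly [18].

If a path found has price below $1$, then its inequality (8) is violated by $\mathbf y'$, since $D_p\ge D$. Return that inequality to the ellipsoid method.

Otherwise, take any $p$ with $D_p>0$ and a grid value $D\le D_p\le(1+\delta)D$. The price of $p$ is at least $(1+\delta)^{-1}$, so the left side of (8) at $\mathbf y'$ is at least $(1+\delta)^{-2}$. In this case, output $\mathbf y$.

Once the cost bound exceeds $(1+2\delta)\mathrm{OPT}$, the system is feasible, so the method must produce an output. ∎

*Polynomials.* Apply Lemma 6 with $\mathbf b=\mathbf 0$. Let $r$ attain (2), and put $\sigma=((1-\varepsilon)/r)^{1/q}\le1$ and $\lambda=\Lambda(r,k)$. Independently round each $\lambda y_{v,x}$ at random to an integer $m_{v,x}$, and set $x_v=\sigma\sum_xx\,m_{v,x}$. The expected norm is $\sigma\lambda=\rho(k)$ times the cost of $\mathbf y$.

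The polynomial $\hat f_v=f_v-f_v(0)$ satisfies $\hat f_v(x+x')\ge\hat f_v(x)+\hat f_v(x')$ and $\hat f_v(\sigma x)\ge\sigma^q\hat f_v(x)$. Therefore

$$
d_{\mathbf x}(p)-d_{\mathbf 0}(p)\ge\sigma^qD_p\sum_{v\in p}\sum_xm_{v,x}\min\{1,\hat f_v(x)/D_p\}.
$$

By (8) and Lemma 1(4), the double sum exceeds $r$ except with probability $e^{-k}$. In that case $d_{\mathbf x}(p)\ge T-\varepsilon D_p\ge(1-\varepsilon)T$. This proves (7) for (b).

*Arbitrary functions.* Put $\lambda=\Lambda(1,k)\le(1+\sqrt k)^2$. Let $b_v(\mathbf y)$ be the largest $x\in\mathcal X$ with $\lambda\sum_{x'\ge x}y_{v,x'}\ge1$, or $0$ if there is none. Apply Lemma 6 with this rule.

Independently for each $v$, set $x_v=x$ with probability $\lambda y_{v,x}$ for each $x>b_v$. These probabilities sum to less than $1$. With the remaining probability, set $x_v=b_v$.

For every $x\in\mathcal X$ we have $\Pr[x_v\ge x]\le\lambda\sum_{x'\ge x}y_{v,x'}$. So $\mathbb E\|\mathbf x\|$ is at most $\lambda$ times the cost of $\mathbf y$.

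A path with $d_{\mathbf b}(p)\ge T$ is already blocked. For any other path, (8) shows that the independent variables $\min\{1,(f_v(x_v)-f_v(b_v))/D_p\}$, for $v\in p$, have total mean at least $\lambda$. By Lemma 1(4), $d_{\mathbf x}(p)\ge T$ except with probability $e^{-k}$. This proves (7) for (a), without using the slack $\varepsilon$, and completes the proof of Theorem 1. ∎

## VI. Analysis of Common Weight Functions

We evaluate Theorem 1 for the four types of function in the experiments of [1], and for a queueing delay. The graph is directed, all nodes share one function, and $T$ and $\varepsilon$ are fixed.

- **Concave functions**, such as $\ln(1+x)$. The problem is a convex program, a case that [1] notes is tractable.
- **Linear function**, $f(x)=x$. Formula (1) gives $1-\varepsilon$, which is the saving from scaling down an optimum.
- **Quadratic function**, $f(x)=x^2$. The minimizer in Lemma 2 solves $\alpha-1=2\ln\alpha$, so $\alpha\approx3.513$ and $c_2\approx3.134$. At the default value $\varepsilon=0.1$ of [1], the threshold is about $2.97\sqrt{\ln|\mathcal F|}$.
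- **Step function**, $f(x)=\lfloor x\rfloor$, with $T$ an integer. At $x=j$, the expression in (1) equals $\Lambda((1-\varepsilon)T,jk)/T$, which is smallest for $j=1$. The threshold is asymptotic to $(\ln|\mathcal F|)/T$.
- **Queueing delay**, $f(x)=x/(1-x)$, capped at $T$. Here $\tau=T/(1+T)$. Letting $x\to0$ in (1) gives $\rho_f(k)\le(1-\varepsilon)(1+T)$. Since $\Lambda(r,k)\ge\max(r,k)$, near-minimizers have $x=O(1/k)$ and value at least $(1-\varepsilon)(1+T)(1-x)$. The threshold is therefore the constant $(1-\varepsilon)(1+T)$.

## VII. Conclusion

Assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$, the ratio $\ln|\mathcal F|$ of Nguyen and Thai is optimal for general weight functions on directed networks, including its leading constant. Bounded-degree polynomials with non-negative coefficients allow a smaller power of the logarithm. One family of graphs gives the matching lower bound in these cases and for every fixed shared superadditive function.

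Three questions remain. Our undirected lower bound needs a vanishing slack, so it does not cover constant $\varepsilon$. The construction uses many pairs, so it gives no threshold for a single pair. Finally, the reduction is randomized, and a deterministic one would give the lower bounds for deterministic algorithms under $\mathrm P\ne\mathrm{NP}$.

## References

[1] L. N. Nguyen and M. T. Thai, "Length-bounded paths interdiction in continuous domain for network performance assessment," arXiv:2009.09955, 2020.

[2] L. N. Nguyen and M. T. Thai, "Network resilience assessment via QoS degradation metrics: An algorithmic approach," *Proc. ACM Meas. Anal. Comput. Syst.*, 2019.

[3] A. Kuhnle, V. G. Crawford, and M. T. Thai, "Network resilience and the length-bounded multicut problem: Reaching the dynamic billion-scale with guarantees," *Proc. ACM Meas. Anal. Comput. Syst.*, 2018.

[4] G. Baier et al., "Length-bounded cuts and flows," *ACM Trans. Algorithms*, 2010.

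[5] E. Lee, "Improved hardness for cut, interdiction, and firefighter problems," *ICALP*, 2017.

[6] J. Chuzhoy and S. Khanna, "Polynomial flow-cut gaps and hardness of directed cut problems," *J. ACM*, 2009.

[7] G. Bodwin and L. Samborska, "Improved upper bounds for the directed flow-cut gap," arXiv:2604.03412, 2026.

[8] U. Feige, "A threshold of ln n for approximating set cover," *J. ACM*, 1998.

[9] I. Dinur and D. Steurer, "Analytical approach to parallel repetition," *STOC*, 2014; arXiv:1305.1979.

[10] D. Moshkovitz and R. Raz, "Two-query PCP with subconstant error," *J. ACM*, 2010.

[11] A. Chen, D. G. Harris, and A. Srinivasan, "Partial resampling to approximate covering integer programs," *SODA*, 2016.

[12] C. Chekuri and K. Quanrud, "On approximating (sparse) covering integer programs," arXiv:1807.11538, 2018.

[13] S. Barman, O. Fawzi, and P. Fermé, "Tight approximation guarantees for concave coverage problems," arXiv:2010.00970, 2020.

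[14] C. Lund and M. Yannakakis, "On the hardness of approximating minimization problems," *J. ACM*, 1994.

[15] P. Raghavan and C. D. Thompson, "Randomized rounding: A technique for provably good algorithms and algorithmic proofs," *Combinatorica*, 1987.

[16] R. D. Carr, L. K. Fleischer, V. J. Leung, and C. A. Phillips, "Strengthening integrality gaps for capacitated network design and covering problems," *SODA*, 2000.

[17] S. G. Kolliopoulos and N. E. Young, "Approximation algorithms for covering/packing integer programs," *J. Comput. Syst. Sci.*, 2005.

[18] D. H. Lorenz and D. Raz, "A simple efficient approximation scheme for the restricted shortest path problem," *Oper. Res. Lett.*, 2001.

[19] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
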